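# Exponential Lower Bounds for Fictitious Play in Random Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious Play (FP) converges to equilibrium in every potential game, but Panageas, Patris, Skoulakis and Cevher designed a two-player identical payoff game in which it needs super-exponential time. We show that slow convergence requires no design. Draw the payoffs of an $n\times n$ identical payoff game independently and uniformly from $[0,1]$, and start from a random profile. The expected time that FP needs to reach a $1/\mathrm{poly}(n)$-approximate Nash equilibrium is at least $(n!)^2$, which exceeds the bound proved for the designed game. We also find the limit law of the running time: play settles after $n^{K+o(1)}$ rounds, where the exponent is random and $\Pr[K\ge q]=1/q!$. Finally, we locate the threshold of the smoothed complexity. Changing the payoffs by $n^{-1-\eta}$ leaves this law intact, while a fixed change of size $n^{-1+\eta}$ forces $\exp(n^{\Omega(\eta)})$ rounds with high probability.

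## 1 Introduction

Fictitious play goes back to Brown [4]. Agents meet repeatedly, and in every round each of them best responds to the frequencies with which the others have played so far. Robinson [15] proved that these frequencies approach equilibrium in two-player zero-sum games, and Monderer and Shapley [13] did the same for potential games. Panageas, Patris, Skoulakis and Cevher [14] later showed that the second guarantee can be very slow to take effect.

**Informal Theorem** [13, 14]. *In a potential game, the empirical strategies of fictitious play approach the set of Nash equilibria (NE). In one two-player game with $n$ actions, they need $\Omega(4^n((n/2-2)!)^4)$ rounds to reach inverse polynomial accuracy.*

The hard game is a delicate object. Almost all of its entries are zero and, after scaling to $[0,1]$, the others increase along a spiral in steps of about $1/(2n)$. One may hope that it resembles the worst-case inputs of the simplex method, whose hardness disappears under a little noise [16]. Two facts encourage this hope. Best-response dynamics solves a random two-player potential game in a constant expected number of steps [6, 11], and continuous-time fictitious play is asymptotically fast in almost every potential game [17]. This leads to the question studied here.

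> *Q: Does fictitious play run in polynomial time on random, or randomly perturbed, potential games?*

**Our contributions.** The answer is negative, already for two players with identical payoffs.

**Theorem 1.1** (Main result, formally stated as Theorems 3.1–3.3). *Let $U$ be an $n\times n$ matrix with independent uniform entries in $[0,1]$, and start fictitious play from a uniformly random profile.*

1. *In the game $U$, the expected number of rounds to reach an $n^{-9}$-approximate NE is at least $(n!)^2$.*
2. *In the game $U$, play settles at a pure NE after $n^{K+o(1)}$ rounds, where $\Pr[K\ge q]=1/q!$ in the limit.*
3. *For every small $\eta>0$ there is a fixed matrix $B$ with entries in $[0,n^{-1+\eta}]$ such that, with high probability, the game $U+B$ requires $\exp(n^{\eta/3})$ rounds. For every fixed $B$ with entries in $[0,n^{-1-\eta}]$, item 2 continues to hold.*

**Remark 1.2.** The expectation in item 1 is carried by rare games. Item 2 shows that the failure of polynomial time is not rare: every polynomial bound is violated with constant probability. Hence every positive moment of the running time is superpolynomial, and fictitious play is not polynomial on average even in the weak sense of Levin [8]. In item 3, the slowdown occurs for almost all games and initializations, although the noise is nearly $n$ times larger than the designed part of the game.

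**Related Work.** Brandt, Fischer and Harrenstein [3] gave lower bounds that are exponential in the bit length of the payoffs. The closest work to ours is [14], from which we take the idea that each step of an improvement path multiplies the elapsed time. Our matrix $B$ is a block version of the spiral in that paper. Anagnostides, Panageas, Patris and Sandholm [2] extended the spiral to regularized learning and proved a doubly exponential bound for fictitious play with many players. Lower bounds for zero-sum games appear in [5, 18, 1]. All of these results concern specific games. The generic rate of Swenson and Kar [17] has a constant that depends on the game and the initialization, so it gives no bound in terms of $n$.

The length of best-response paths in random potential games is well understood [6, 11], and the distribution of $K$ is the classical one for such paths. Its appearance in the exponent for fictitious play is new. We know of no earlier average-case or smoothed analysis of the running time of fictitious play in potential games.

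**Technical overview.** A typical run has three phases. For about $\log n/(2\log\log n)$ rounds, both players try a new action in every round, much like the greedy search for a large submatrix in [7]. Then exactly one player returns to an old action. We show that this player keeps it for about $n$ rounds, while the opponent works its way to the best response. From then on the players follow a best-response path. A better action gains only about $1/n$ per round, but it did much worse against the past, so each step of the path multiplies the time by about $n$. The three items follow by studying the length of this path in expectation, in distribution, and after a small perturbation.

## 2 Preliminaries

### 2.1 Notation and Definitions

**Notation.** Logarithms are natural, and all inequalities are claimed for sufficiently large $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

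**Identical payoff games.** If the row player picks $i\in[n]$ and the column player picks $j\in[n]$, both receive $A_{ij}$. This is a potential game with potential $x^\top Ay$. A mixed profile is an *$\epsilon$-NE* if neither player can gain more than $\epsilon$ by deviating.

**Random games.** We take $A=U+B$, where $U$ has independent uniform entries in $[0,1]$ and $B$ is fixed with entries in $[0,\delta]$, $\delta\le1$. The uniformly random game has $\delta=0$. We work with the *costs* $D(i,j)=1+\delta-A_{ij}\in[0,2]$, which the players minimize. With $b_{ij}=\delta-B_{ij}$, the cost $D(i,j)$ is uniform on $[b_{ij},1+b_{ij}]$. We can therefore write
$$D(i,j)=W(i,j)+\mathbf 1[W(i,j)<b_{ij}],$$
where $W$ has independent uniform entries in $[0,1]$. In particular,
$$D\ge W,\qquad\text{and}\qquad D(i,j)=W(i,j)\ \text{ whenever }W(i,j)\ge\delta. \tag{1}$$

An *action* is a row or a column, and its *line* is the list of its $n$ costs. For actions $a,w$ of different players, $D(a,w)$ is their common entry. We write $\mathrm{BR}(a)$ for the best response to $a$.

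### 2.2 Fictitious Play

**Definition 2.1** (Fictitious Play). The profile $(i^{(1)},j^{(1)})$ is uniform and independent of the game. After $t$ rounds, the *cumulative costs* are
$$R^{(t)}_i=\sum_{r\le t}D(i,j^{(r)}),\qquad C^{(t)}_j=\sum_{r\le t}D(i^{(r)},j).$$
In round $t+1$ the players simultaneously choose minimizers of $R^{(t)}$ and $C^{(t)}$.

Ties have probability zero, so we assume there are none and our results hold for every tie-breaking rule. Put
$$u_t=\min_iR^{(t)}_i,\qquad v_t=\min_jC^{(t)}_j,\qquad d_t=D(i^{(t)},j^{(t)}),$$
with $u_0=v_0=0$. There is a *switch at time $t$* if the profiles of rounds $t$ and $t+1$ differ.

**Definition 2.2** (Running times). The *settling time* $T$ is the time of the last switch. The time $T_\epsilon$ is the first $t$ for which the empirical strategies of rounds $1,\dots,t$ form an $\epsilon$-NE.

**Observation 2.3.**

(a) We have $u_{t+1}\le u_t+d_{t+1}$ and $v_{t+1}\le v_t+d_{t+1}$.

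(b) If round $t$ has profile $(a,w)$ and $a$ is replaced by $a'$ in round $t+1$, then $D(a',w)<D(a,w)$.

(c) Suppose the two smallest entries in the line of $w$ differ by at least $\Delta$. If $w$ is played in rounds $r+1,\dots,r+m$ and $m\Delta>2r$, then $\mathrm{BR}(w)$ is played in round $r+m+1$.

All three are immediate from the definition. Part (b) is the improvement principle of Monderer and Sela [12]; see also [10].

The *Nash gap* is the sum of the two players' best deviation gains at the empirical profile. After $t$ rounds it equals $G_t/t^2$, where
$$G_t=\sum_{r\le t}\big(R^{(t)}_{i^{(r)}}-u_t\big)+\sum_{r\le t}\big(C^{(t)}_{j^{(r)}}-v_t\big). \tag{2}$$
An $\epsilon$-NE has gap at most $2\epsilon$. We also use the quantity $H_t=u_t+v_t-2t\,d_{t+1}$.

## 3 Main Result

We first state the three theorems. Section 3.1 describes the structure of the random games, Section 3.2 derives the theorems from it, and Section 3.3 proves two deterministic lemmas about switches. The probabilistic estimates are in the appendices.

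**Theorem 3.1** (Expected time). *There is a constant $c>0$ such that, for $A=U$ and $\epsilon\le n^{-9}$,*
$$\mathbb E[T_\epsilon]\ge (n!)^2\,(c\log n)^{2n}.$$

**Theorem 3.2** (Limit law). *Let $A=U$. With high probability, play settles at a pure NE and $T<T_\epsilon\le 7T/\epsilon$ for all $0<\epsilon\le n^{-9}$. Moreover, $\log T/\log n$ converges in distribution to the positive integer random variable $K$ with*
$$\Pr[K\ge q]=1/q!\qquad(q=1,2,\dots).$$

**Theorem 3.3** (Smoothed threshold). *Fix $0<\eta\le1/40$.*

(a) *For every $B$ with entries in $[0,n^{-1-\eta}]$, Theorem 3.2 holds for $A=U+B$.*

(b) *There is a matrix $B^\star$ with entries in $[0,n^{-1+\eta}]$ such that, for $A=U+B^\star$ and $\epsilon\le n^{-9}$, we have $T_\epsilon\ge\exp(n^{\eta/3})$ w.h.p.*

### 3.1 Construction and Analysis of the Random Payoff Matrices

Fix $0<\eta\le1/40$, assume $\delta\le n^{-1+\eta}$, and set
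$$\theta=n^{-1+3\eta},\qquad \kappa=n^{-11\eta},\qquad \Delta_0=n^{-1-2\eta},\qquad M=\lceil n^{1-2\eta}\rceil .$$
Actions $a,w$ are *neighbors* if $D(a,w)\le\theta$. We write $N(a)$ for the set of neighbors of $a$.

**Definition 3.4** (The matrix $B^\star$). Let $\delta=n^{-1+\eta}$, $Q=\lfloor n^{0.4\eta}\rfloor$ and $\gamma=\delta/(2Q)$. Split the rows as evenly as possible into *levels* $V_1,V_3,\dots,V_{2Q-1}$, and the columns into levels $V_2,V_4,\dots,V_{2Q}$. The entries of $B^\star$ between $V_q$ and $V_{q+1}$ equal $q\gamma$. All its other entries are zero.

**Observation 3.5.** With high probability, every line has an entry at most $2n^{-1+\eta}$, every action has at most $2n^{3\eta}$ neighbors, and any two entries of a line differ by at least $n^{-4}$.

This follows from Chernoff's inequality and a union bound.

The *best-response path* from an action $p_0$ is given by $p_{q+1}=\mathrm{BR}(p_q)$. Its *length* $L\ge1$ is the first index with $\mathrm{BR}(p_L)=p_{L-1}$. The costs decrease along $p_0,\dots,p_L$, and $(p_{L-1},p_L)$ is a pure NE.

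**Definition 3.6.** The path is *clean* if the following hold.

- **(C1)** For each $q<L$, the two smallest entries in the line of $p_q$ differ by at least $\Delta_0$.
- **(C2)** If $p$ lies on the path, $a$ and $a'$ are distinct neighbors of $p$, and $w\in N(a')\setminus\{p\}$, then $D(a,w)\ge\kappa$.

**Definition 3.7.** Fictitious play is *primed at $p_0$* if the following hold for some $t\le\log n$ and $t_*=t+M$.

- **(P1)** The action $p_0$ is played in rounds $t+1,\dots,t_*+1$, and $\mathrm{BR}(p_0)$ is not played in rounds $1,\dots,t_*+1$.
- **(P2)** A neighbor of $p_0$ is played in round $t_*+1$ and in at least half of the first $t_*$ rounds. Two distinct neighbors are each played at least $1/\theta$ times in the first $t_*$ rounds.
- **(P3)** We have $u_{t_*},v_{t_*}\le\theta t_*$, and at most $\log^2n$ distinct actions are played in the first $t_*$ rounds.
- **(P4)** We have $H_{t_*}\ge0$, and $G_r\ge1/\log n$ for $1\le r\le t_*$.

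In the next two lemmas, $p_0$ is the first action to be played for a second time. They are proved in Appendices A and B.

**Lemma 3.8** (The opening). *For every $B$ with $\delta\le n^{-1+\eta}$, fictitious play is primed at $p_0$ w.h.p.*

**Lemma 3.9** (The path). *For $B=0$ and for $B=B^\star$, the best-response path from $p_0$ is clean w.h.p. For $B=0$, we have $\Pr[L\ge q]\to1/q!$ for each $q$. For $B=B^\star$, we have $L\ge n^{\eta/3}$ w.h.p.*

### 3.2 Lower Bounds for Fictitious Play in a Random Game

We need two deterministic statements. The first turns the length of the path into an exponent.

**Lemma 3.10** (One factor of $n$ per step). *Suppose fictitious play is primed at $p_0$ and the path from $p_0$ is clean. Then play settles at $(p_{L-1},p_L)$, and*
$$n^{(1-15\eta)L}\le T\le n^{(1+3\eta)L}.$$
*After time $t_*$, the players never switch together and use only neighbors of actions on the path. Some switch occurs at a time in $(t_*,n^{1+3\eta}]$.*

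The second shows that the empirical profile does not pass through an approximate equilibrium on the way.

**Lemma 3.11** (The gap stays open). *Suppose $H_{t_0}\ge0$. Suppose also that every switch after time $t_0$ involves one player and lowers the played cost by at least $\Delta\in(0,1]$. Then $G_t$ is nondecreasing for $t\ge t_0$. If there is a switch at time $t_1>t_0$, the Nash gap is at least $\Delta^2/16$ whenever $2t_1\le t\le T$.*

*Proof of Theorem 3.2 and Theorem 3.3(b).* Lemmas 3.8 and 3.9 show that Lemma 3.10 applies w.h.p. For $B=0$, the ratio $\log T/\log n$ lies between $(1-15\eta)L$ and $(1+3\eta)L$. Since $\eta$ can be arbitrarily small, the limit law follows. For $B=B^\star$, we get $T\ge n^{L/2}\ge\exp(n^{\eta/3})$.

Now apply Lemma 3.11 with $t_0=t_*$ and $\Delta=n^{-4}$. By (P4), we have $G_t\ge1/\log n$ for every $t\ge1$. The gap is thus at least $n^{-4}/\log n$ for $t\le n^2$, and it is at least $n^{-8}/16$ for $n^2\le t\le T$. Hence $T_\epsilon>T$.

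At a time $t>T$, both empirical strategies put mass at least $1-T/t$ on the final equilibrium, so they form a $(6T/t)$-NE. This gives $T_\epsilon\le7T/\epsilon$. ∎

*Proof of Theorem 3.3(a).* Run fictitious play on the cost matrix $W$, and use the lemmas above with $\eta/5$ in place of $\eta$. By (P3), Observation 3.5 and Lemma 3.10, at most $n^{4\eta/5}$ distinct actions are ever played, w.h.p.

Reveal the line of an action when it is first played. The probability that the first $n^{4\eta/5}$ revealed lines contain an entry below $n^{-1-\eta}$ is at most $n^{-\eta/5}$. If they contain none, then $D=W$ on all played lines by (1). The two games then have the same run and the same deviation gains. ∎

*Proof of Theorem 3.1.* Fix the initial profile $(p_0,p_1)$, and let $L=2n-1$. There are $((n-1)!)^2$ ways to extend it to an ordering $p_0,\dots,p_L$ of all actions that alternates between rows and columns. For one such ordering, put
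$$e_q=D(p_{q-1},p_q),\qquad e_{L+1}=0,\qquad \Delta_q=e_q-e_{q+1}.$$
Consider the event that

- $n^{-3}\le\Delta_q\le n^{-2}$ for $1\le q\le L$;
- $D(p_{q-2},p_{q+1})\ge1/2$ for $2\le q<L$;
- every remaining entry exceeds $2/n$.

The entries below $2/n$ are then exactly $e_1,\dots,e_L$. Different orderings therefore give disjoint events.

On this event, Observation 2.3(b) permits only one switch from $(p_{q-1},p_q)$ for $q<L$, namely the replacement of $p_{q-1}$ by $p_{q+1}$. By part (c), this switch eventually occurs. Let $N_q$ be the number of rounds spent at $(p_{q-1},p_q)$, so that $N_1=1$. We claim that
$$N_q\ge \frac{N_{q-1}}{4\Delta_q}\qquad(2\le q<L).$$
By induction, at most $2N_{q-1}$ rounds have elapsed when stage $q$ begins. The incumbent $p_{q-1}$ then has cumulative cost at most $4N_{q-1}/n$, by Observation 2.3(a). The challenger $p_{q+1}$ has cumulative cost at least $N_{q-1}/2$, because $p_{q-2}$ was played throughout stage $q-1$. The difference is at least $N_{q-1}/4$, and it shrinks by $\Delta_q$ per round. This proves the claim.

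The gap at time $1$ is at least $n^{-3}$. Lemma 3.11 with $t_0=0$, $t_1=1$ and $\Delta=n^{-3}$ therefore gives
$$T_\epsilon>T\ge\prod_{q=2}^{L-1}\frac1{4\Delta_q}.$$
The change of variables from $(e_q)$ to $(\Delta_q)$ has Jacobian one, and $\int_{n^{-3}}^{n^{-2}}d\Delta/\Delta=\log n$. Summing over the orderings,
$$\mathbb E[T_\epsilon]\ge((n-1)!)^2\;2^{-L}\Big(1-\frac2n\Big)^{n^2}(n^{-2}-n^{-3})^2\Big(\frac{\log n}{4}\Big)^{L-2}\ge(n!)^2(c\log n)^{2n}.\qquad∎$$

### 3.3 Strategy Switches and Proofs of Lemmas 3.10 and 3.11

**Proposition 3.12** (Holding an action). *Assume the hypotheses of Lemma 3.10. Suppose all costs played in rounds $t_*+1,\dots,r$ are at most $\theta$, and round $r$ has profile $(p,a')$ with $p$ on the path. If actions of $N(p)\setminus\{a'\}$ have been played at least $y$ times and $r<\kappa y/\theta$, then $p$ is played again in round $r+1$.*

*Proof.* By Observation 2.3(b), a replacement $w$ of $p$ lies in $N(a')$. By (C2), its cumulative cost is at least $\kappa y>\theta r$. By (P3) and Observation 2.3(a), the least cumulative cost is at most $\theta r$. So $w$ is not chosen. ∎

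*Proof of Lemma 3.10.* We construct times $\tau_1<\dots<\tau_L$ with three properties:

1. Round $\tau_q+1$ has profile $(p_{q-1},p_q)$.
2. Actions of $N(p_{q-1})\setminus\{p_q\}$ are played in at least half of the first $\tau_q$ rounds.
3. From round $t_*+1$ to round $\tau_q+1$, the played costs are at most $\theta$ and the players never switch together.

By (P2), Proposition 3.12 applies to $p_0$ with $y=1/\theta$. It keeps $p_0$ in play until time $\kappa/\theta^2=n^{2-17\eta}$. Meanwhile the opponent's switches lower the played cost, so the opponent stays in $N(p_0)$. By (P1), (C1) and Observation 2.3(c), it first plays $p_1$ in a round $\tau_1+1$ with $t_*<\tau_1\le n^{1+3\eta}$. The three properties hold for $q=1$.

Suppose they hold for some $q<L$, and put $\rho=\kappa/(2\theta)=n^{1-14\eta}/2$. As long as $p_{q-1}$ is played, its best response $p_q$ is played in the following round. Let $t'$ be the last round of this stretch of $p_{q-1}$. It is finite by Observation 2.3(c). Proposition 3.12 with $y=\tau_q/2$ gives $t'\ge\rho\tau_q$.

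By then $p_{q-1}$ has been played at least $t'/2$ times. While $p_q$ is held, the successors of $p_{q-1}$ are strictly better against $p_q$, so they lie in $N(p_q)\setminus\{p_{q-1}\}$. Proposition 3.12 with $y=t'/2$ now holds $p_q$ until time $\rho t'\ge\rho^2\tau_q$.

Since $\eta\le1/40$, we have $3/\Delta_0<\rho^2$. By Observation 2.3(c), the action $p_{q+1}$ is therefore played by round $3\tau_q/\Delta_0$, while $p_q$ is still held. Let $\tau_{q+1}+1$ be the first round after $\tau_q$ in which it is played. Then
$$\rho\,\tau_q\le\tau_{q+1}\le3\tau_q/\Delta_0 .$$
Each of the rounds $\tau_q+1,\dots,\tau_{q+1}$ uses an action of $N(p_q)\setminus\{p_{q+1}\}$, so the three properties hold for $q+1$.

No switch is possible from $(p_{L-1},p_L)$. Thus $T=\tau_L$, and the stated bounds follow. ∎

*Proof of Lemma 3.11.* Put $w_t=u_t+v_t$ and $P_t=\sum_{r,r'\le t}D(i^{(r)},j^{(r')})$. Then
$$G_t=2P_t-tw_t,\qquad P_{t+1}=P_t+w_t+d_{t+1}.$$
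Together with $w_{t+1}\le w_t+2d_{t+1}$, these identities give $G_{t+1}-G_t\ge H_t$.

The actions of round $r+1$ attain $u_r$ and $v_r$, so
$$w_r\ge w_{r-1}+D(i^{(r+1)},j^{(r)})+D(i^{(r)},j^{(r+1)}).$$
For $r>t_0$ at most one player switches, and the last two terms sum to $d_r+d_{r+1}$. Hence
$$H_r-H_{r-1}\ge(2r-1)(d_r-d_{r+1})\ge0 .$$
It follows that $G$ is nondecreasing from $t_0$ on. Moreover, a switch at time $r>t_0$ gives $H_{r''}\ge r\Delta$ for all $r''\ge r$.

Now let $2t_1\le t\le T$. Let $r$ be the last switch time not exceeding $t/2$, and let $r'>t/2$ be the next one. The action that enters at $r'$ trailed the incumbent by at most $2r$ at time $r$, and gained at least $\Delta$ per round. Thus
$$r'\le r+1+2r/\Delta\le4r/\Delta,$$
which gives $r\ge\Delta t/8$. Therefore $G_t\ge(t-r)\,r\Delta\ge\Delta^2t^2/16$. ∎

## 4 Conclusion

The mechanism behind the known lower bound for fictitious play is already present in a uniformly random potential game. There the running time is roughly $n$ raised to the length of a best-response path, and its expectation is factorial. A fixed perturbation slightly larger than $1/n$ lengthens the path and makes stretched exponential time the typical outcome.

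We have not optimized the exponent in Theorem 3.3(b), and we do not prove an upper bound matching Theorem 3.1. Our arguments use that the noise has positive density at the top of a bounded range. The smoothed complexity under Gaussian noise remains open.

## A Proof of Lemma 3.8

### A.1 Scales

The simplex $\{z\in\mathbb R_+^t:\sum_rz_r\le x\}$ has volume $x^t/t!$. For a uniform point of it, a given coordinate exceeds $\lambda$ with probability $(1-\lambda/x)_+^t$. The ratio of that coordinate to the sum exceeds $\lambda\le1$ with probability $(1-\lambda)^{t-1}$.

Let $\ell=\log\log n$ and $x_t=(\ell^2\,t!/n)^{1/t}$, so that the simplex with $x=x_t$ has volume $\ell^2/n$. Define
$$k=\min\{t:tx_t\ge\sqrt\ell\},\qquad k_0=\min\{t:kx_t\ge1/\ell\},\qquad r_0=\lceil k^{0.9}\rceil,\qquad h=\ell^2/k^2 .$$
Stirling's formula gives $k\sim\log n/(2\ell)$, so $\log n=k^{1+o(1)}$. For $t\sim k$, it also gives $n^{1/t}=k^{2+o(1)}$ and $x_t=k^{-1+o(1)}$.

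The ratio $x_{t+1}/x_t$ equals $((t+1)/x_t)^{1/(t+1)}$. It is at least $e^{\ell/(2k)}$ for $t<k$, and it is $1+O(\ell/k)$ for $k/2\le t\le k$. Consequently
$$kx_k\sim\sqrt\ell,\qquad k_0\sim k,\qquad \sum_{t\le k}x_t=O(\ell^{-1/2}). \tag{3}$$

### A.2 Both Players Explore

We generate $W$ along an auxiliary sequence in which repetition is forbidden. Take independent uniform variables $\xi_{i,r}$, $\zeta_{j,r}$ and $\omega_r$ for $i,j\in[n]$ and $r\le k$. Let $(i_1,j_1)$ be the initial profile. At step $r$, call $i_1,\dots,i_r$ and $j_1,\dots,j_r$ *used*, and set
$$W(i_r,j_r)=\omega_r,\qquad W(i,j_r)=\xi_{i,r},\qquad W(i_r,j)=\zeta_{j,r}$$
for all unused $i,j$. Let $i_{r+1}$ be the unused row of least total $D$-cost against $j_1,\dots,j_r$, and define $j_{r+1}$ symmetrically. After step $k$, fill the rest of $W$ with new uniform variables.

This produces the correct law of $W$. For each fixed $t$, the entries outside the first $t$ used rows and columns are independent uniforms, given the variables with $r\le t$. The auxiliary sequence does not depend on $\omega$. Fictitious play follows it until the first repetition.

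Put $S_i(t)=\sum_{r\le t}\xi_{i,r}$ and $\mu_t=\min_{i\in[n]}S_i(t)$, and call the minimizer the *winner at time $t$*. Define $\nu_t$ in the same way from $\zeta$. Let $\mathcal G$ be the event that the following statements and their counterparts for columns hold.

- **(G1)** $x_te^{-2\ell/t}\le\mu_t\le x_t$ for all $t\le k$.
- **(G2)** For $2\le t\le k$, the first $t$ coordinates of the winner at time $t$ exceed $\theta$. If $t\ge r_0$, they exceed $e^{-k^{0.2}}$.
- **(G3)** $D(i_2,j_1)\le\theta$, and the winner at time $t$ is $i_{t+1}$ for $2\le t\le k$.

**Proposition A.1.** *The event $\mathcal G$ holds w.h.p.*

*Proof.* Statement (G1) follows from
$$\Pr[\mu_t>x_t]\le e^{-\ell^2},\qquad \Pr[\mu_t<x_te^{-\lambda/t}]\le\ell^2e^{-\lambda}. \tag{4}$$
The expected number of rows with $S_i(t)\le x_t$ and some coordinate at most $\lambda$ is at most $\ell^2t^2\lambda/x_t$. We have $x_t\ge n^{-1/2}$ for $t\ge2$, and $x_t\ge\exp(-k^{0.1+o(1)})$ for $t\ge r_0$. This gives (G2).

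If the winner at time $t$ also wins at time $t'>t$ and (G1) holds, its $t'-t$ new coordinates are all at most $x_{t'}$. By (3), this happens for some pair with probability at most $\sum_{t'}\sum_{a\ge1}x_{t'}^a=o(1)$. With high probability, $i_1$ is not a winner and $D(i_2,j_1)\le\theta$. By (G2), the row $i_2$ then does not win at any time $t\ge2$. So, inductively, each winner at a time $t\ge2$ is unused. By (1) and (G2), it also has the least $D$-cost among unused rows. ∎

On $\mathcal G$, the increments $\mu_t-\mu_{t-1}$ and $\nu_t-\nu_{t-1}$ are $O(x_k\ell/k)\le h$ for $k_0\le t\le k$. We also assume the following bounds, which hold w.h.p.:
$$\omega_s>1/(k\ell)\ \ (s\le k),\qquad \omega_s>k^{-0.95}\ \ (s\le r_0). \tag{5}$$

### A.3 Exactly One Player Repeats

For $r_0<s\le t$, define
$$\alpha_s(t)=\mu_t-\mu_{s-1}-\sum_{r=s+1}^t\zeta_{j_r,s},\qquad \beta_s(t)=\nu_t-\nu_{s-1}-\sum_{r=s+1}^t\xi_{i_r,s},$$
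and set $\alpha_s(s-1)=\beta_s(s-1)=0$. After $t$ rounds without repetition,
$$R^{(t)}_{i_s}=\mu_t+\omega_s-\alpha_s(t),\qquad C^{(t)}_{j_s}=\nu_t+\omega_s-\beta_s(t).$$
Thus $i_s$ beats every unused row exactly when $\omega_s<\alpha_s(t)$. For $t\ge k_0$, each of $\alpha_s$ and $\beta_s$ increases by at most $h$ from $t-1$ to $t$.

Let the first repetition occur in round $t+1$. By (3),
$$\sum_{s=r_0+1}^k\alpha_s(k)\ge(k-r_0)\mu_k-\sum_{r<k}(\mu_r+\nu_r)\ge\sqrt\ell/2 .$$
Since $\omega$ is independent of the $\alpha_s$, w.h.p. some $\omega_s$ is below $\alpha_s(k)$. Hence $t\le k$. By (5), we have $t\ge k_0$, and the repeated action has index $s>r_0$.

By symmetry, we treat the case in which a row $i_s$ is repeated. This requires $\omega_s\in[\alpha_s(t)-h,\alpha_s(t)]$, which has conditional probability at most $h$ given all other variables. There are at most $k^2$ pairs $(s,t)$, and $k^2h=\ell^2$. We obtain the following rule.

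> **Transfer rule.** Suppose that, for each fixed pair $(s,t)$, a bad event does not depend on $\omega_s$ and occurs together with $\mathcal G$ with probability $k^{-\Omega(1)}$, uniformly in the pair. Then w.h.p. it does not occur for the actual pair.

The pairs with $s>t-\sqrt k$ have total probability $O(k^{3/2}h)=o(1)$. We therefore fix $k_0\le t\le k$ and $r_0<s\le t-\sqrt k$. We now list six properties whose failure is covered by the transfer rule. From here on, "used" refers to the first $t$ rounds.

**(E1)** $|\alpha_s(t)-\beta_s(t)|>h$.

Let $t'=t-\lfloor\sqrt k\rfloor$, and let $I$ be the set of winning rows at times $t',\dots,t-1$. Condition on $\zeta$ and on all sums $S_i(r)$ with $r\ge t'$. These determine $I$. Condition also on all coordinates of the rows outside $I$. The vectors $(\xi_{i,1},\dots,\xi_{i,t'})$ for $i\in I$ remain independent, and each is uniform subject to its sum.

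On $\mathcal G$, there are $\lfloor\sqrt k\rfloor$ such vectors, their sums are $k^{-1+o(1)}$, and the winners at times $2,\dots,t'-1$ lie outside $I$. So on $\mathcal G$, the difference $\alpha_s(t)-\beta_s(t)$ equals $\sum_{i\in I}\xi_{i,s}$ plus a quantity fixed by the conditioning.

Each summand is a multiple of a $\mathrm{Beta}(1,t'-1)$ variable. It is log-concave, with standard deviation $k^{-2+o(1)}$. The sum is log-concave with standard deviation $k^{-7/4+o(1)}$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [9]. The failure probability is therefore at most $2hk^{7/4+o(1)}=k^{-1/4+o(1)}$.

**(E2)** For $r_0<s'\le t$ with $s'\ne s$, the number $\omega_{s'}$ is at distance more than $k^{-1.4}$ from both $\alpha_{s'}(t)$ and $\beta_{s'}(t)$.

This fails with probability at most $4k^{-0.4}$.

No action was repeated before round $t+1$, so $\omega_{s'}\ge\max\{\alpha_{s'}(t),\beta_{s'}(t)\}-h$ for $r_0<s'\le t$. Together with (E2) and (5), this gives
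$$R^{(t)}_{i_{s'}}>\mu_t+k^{-1.4},\qquad C^{(t)}_{j_{s'}}>\nu_t+k^{-1.4}\qquad(s'\le t,\ s'\ne s). \tag{6}$$
By (E1), we also have $C^{(t)}_{j_s}>\nu_t$. Hence the column player does not repeat in round $t+1$. That round adds $\omega_s$ to the cost of $j_s$. Afterwards, every used column has cost above $\nu_t+k^{-1.4}$.

### A.4 The Repeated Action Is Held

We describe what the column player would do if $i_s$ were held forever, and then check that it is held. For $m\ge1$, put
$$f_j(m)=m\,\zeta_{j,s}+\sum_{r\le t,\ r\ne s}\zeta_{j,r},\qquad f(m)=\min_{j\in[n]}f_j(m),$$
and let $J(m)$ be the minimizer. Set
$$y_m=x_t\,m^{1/t},\qquad z_m=\Big(1+\frac{\ell}{5t}\Big)y_{2m}.$$
For $m=O(M)$, both numbers are at most $k^{1-4\eta+o(1)}$. For $m=O(e^{\sqrt k})$, both are $x_t(1+O(k^{-1/2}))$, which is below $\min\{\mu_t,\nu_t\}+k^{-1.4}$.

**(E3)** For every power of two $m\le4M$:

- $f(m)\le y_m$;
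- the set $\mathcal C_m=\{j:f_j(m)\le y_{2m}\}$ has at most $\ell^3$ elements;
- for $j\in\mathcal C_m$, each of the $t$ terms of $f_j(m)$ lies between $k^{-6}f_j(m)$ and $f_j(m)/16$.

The inequality $f_j(m)\le y_m$ defines a simplex of volume $\ell^2/n$. At most a fraction $te^{-t/y_m}=o(1)$ of it lies outside the unit cube. So the first item fails with probability at most $e^{-\ell^2/2}$. The size of $\mathcal C_m$ is binomial with mean at most $2\ell^2$, so the second fails with probability at most $e^{-\ell^3}$. The third fails with probability at most $2\ell^2(k^{-4}+k(15/16)^{t-1})$. There are $k^{1+o(1)}$ values of $m$, and a union bound finishes the estimate.

If $m_0$ is a power of two and $m_0\le m<2m_0$, then $J(m)\in\mathcal C_{m_0}$. Since $f_j(m_0)\ge\nu_t\ge k^{-2}$, we get for all $m\le2M$ that $f(m)\le y_{2m}$ and
$$\frac{k^{-8}}{m}\le\zeta_{J(m),s}\le\frac{f(m)}{8m}\le\frac km,\qquad \zeta_{J(m),r}\ge k^{-8}\quad(r\le t,\ r\ne s). \tag{7}$$
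All these coordinates exceed $2n^{-1+\eta}>\delta$.

In each window $[m_0,2m_0)$, some column occurs as $J(m)$ at least $m_0/\ell^3$ times. Call it *heavy* for $m_0$. By (7), columns that are heavy for $m_0$ and for $m_0'\le m_0/k^{10}$ are distinct.

**(E4)** The column $J(m)$ is unused for all $m\le2M$.

The coordinates $\zeta_{j_r,r},\dots,\zeta_{j_r,t}$ are independent of the choice of $j_r$. If $j_r=J(m)$ with $m\le e^{\sqrt k}$, all of them are at most $2x_t$. Summed over $r$, this has probability $O(x_t)$.

For larger $m$, we would need $\zeta_{j_r,s}\le ke^{-\sqrt k}$. If $r>s$, this contradicts (G2). If $r\le s$, it has probability $ke^{-\sqrt k}$.

**(E5)** $\mu_t-\nu_t+\zeta_{J(1),s}\le x_t\ell/(5t)$.

On $\mathcal G$ we have $\mu_t\le x_t$. By (4) and the coordinate tail in Section A.1, each of $x_t-\nu_t$ and $\zeta_{J(1),s}$ exceeds $x_t\ell/(10t)$, together with $\mathcal G$, with probability at most $\ell^2e^{-\ell/10}=k^{-0.1+o(1)}$.

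For $m\ge2$, optimality gives $f(m-1)\le f(m)-\zeta_{J(m),s}$. Also $f(1)=\nu_t$ and $R^{(t)}_{i_s}<\mu_t$. So the total cost of $i_s$ against $j_1,\dots,j_t,J(1),\dots,J(m)$ is at most
$$\mu_t+\zeta_{J(1),s}+f(m)-\nu_t\le z_m. \tag{8}$$

**(E6)** For every $m\le M$, every unused row has total $W$-cost above $z_m$ against $j_1,\dots,j_t,J(1),\dots,J(m)$.

The columns $J(m)$ are determined by $\zeta$. Their entries in unused rows are independent uniforms, given the variables with index $r\le t$.

Fix a power of two $m_0$, and consider all $m\le M$ with $2m_0-1\le m<4m_0-1$. Put $z=z_{4m_0}$, so that $nz^t/t!\le m_0k^{0.2+o(1)}$. Retain only the columns $j_1,\dots,j_t$ and a column that is heavy for $m_0$, with multiplicity $Y\ge m_0/\ell^3$. The expected number of offending rows is at most
$$\frac{nz^{t+1}}{(t+1)!\,Y}\le k^{0.2+o(1)}\,\frac zt .$$
For $m_0\le e^{\sqrt k}$, this is $k^{-1.8+o(1)}$. For larger $m_0$, retain also a second heavy column, with multiplicity $Y'\ge m_0k^{-11}$. The bound becomes
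$$\frac{nz^{t+2}}{(t+2)!\,YY'}\le\frac{k^{O(1)}}{m_0}.$$
The sum over $m_0$ is at most $k^{-0.8+o(1)}$.

By the transfer rule, (E1)–(E6) hold for the actual pair $(s,t)$ w.h.p.

**Proposition A.2.** *On these events, round $t+m$ has profile $(i_s,J(m))$ for $1\le m\le M+1$.*

*Proof.* Section A.3 gives the case $m=1$. Assume the claim up to some $m\le M$, and consider the costs after round $t+m$.

By (1), (7) and (E4), the best unused column is $J(m+1)$, with cost $f(m+1)\le z_{m+1}$. By (8) and (E6), the row $i_s$ has cost at most $z_m$ and beats every unused row.

It remains to exclude the other used actions. If $m\le e^{\sqrt k}$, they are excluded by (6) and the lines following it. If $m>e^{\sqrt k}$, a used column has cost at least $me^{-k^{0.2}}$ by (G2) and (5), and a used row other than $i_s$ has cost at least $mk^{-8}$ by (7). Both bounds exceed $k>z_{m+1}$. ∎

We finish by checking Definition 3.7 for $p_0=i_s$.

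**(P1)** Every column played so far costs more than $2n^{-1+\eta}$ against $i_s$, by (G2), (5) and (7). By Observation 3.5, none of them is $\mathrm{BR}(i_s)$.

**(P2)** By (7), the column $J(m)$ is a neighbor of $i_s$ once $m\ge k/\theta=o(M)$. Heavy columns at scales of order $M$ and $M/k^{11}$ are distinct neighbors, and each is played at least $1/\theta$ times.

**(P3)** We have $u_{t_*},v_{t_*}\le k\le\theta t_*$. By (E3), only $O(\ell^3\log n)$ distinct actions have been played.

**(P4)** We have $v_{t_*}=f(M+1)$ and $d_{t_*+1}\le f(M+1)/(8M)$, so $H_{t_*}\ge0$. By (2), we have $G_r\ge R^{(r)}_{i_1}-u_r$. For $r\le t+e^{\sqrt k}$, this is at least $k^{-0.95}-k^{-1+o(1)}$. For $r=t+m$ with $m>e^{\sqrt k}$, it is at least $mk^{-8}-k$. Both bounds exceed $1/\log n$. ∎

## B Proof of Lemma 3.9

The start $p_0$ depends on the game. We first remove this dependence.

**Step 1: a fixed start.** Condition on the first $r_0$ rows and columns of the auxiliary sequence, including all their entries. Let $W^\circ$ and $D^\circ$ be the remaining submatrices, whose laws are unchanged. Let $Z$ consist of these $2r_0$ actions and their neighbors. With high probability, $|Z|\le n^{4\eta}$ by Observation 3.5, and $p_0\notin Z$ by (G2).

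Replace every entry of $W^\circ$ below $\kappa$ by a new uniform variable in $[\kappa,1]$, and call the resulting full matrix $W'$. Given the conditioning, $W'$ is independent of the entrywise minimum $\min(W^\circ,\kappa)$. It is therefore independent of $\min(D^\circ,\kappa)$ as well.

By (G2) and (5), the replacement changes no cumulative cost of a used action or of a winner during exploration. Every other action has cost at least its old $W$-cost, and the choice in round $2$ is unaffected. So w.h.p. the game built from $W'$ has the same first repeated action $p_0$.

As long as every line has an entry at most $\theta$, the best-response path in $D^\circ$, its neighbors and its cleanliness are determined by $\min(D^\circ,\kappa)$. Up to an error $o(1)$ in probability, we may therefore treat $Z$ and $p_0\notin Z$ as fixed, and $D^\circ$ as unconditioned. Steps 2 and 3 take place in $D^\circ$.

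**Step 2: the length.** Write $e_q=D(p_{q-1},p_q)$, and reveal the line of $p_q$ when the path reaches it. Its entries with earlier actions of the path, other than $p_{q-1}$, exceed $e_q$. Its entries with actions outside the path are new. The path continues exactly when the least new entry is below $e_q$.

For $B=0$, the event $L\ge q$ thus has the probability that $q$ independent minima, each of $(1+o(1))n$ uniforms, appear in decreasing order. This probability tends to $1/q!$.

For $B=B^\star$, w.h.p. every action of every level $V_q$ with $q<2Q$ has an entry in $V_{q+1}$ of cost below $\delta-(q-1)\gamma$. Indeed, the failure probability is at most $2n(1-\gamma)^{n/(2Q)}=o(1)$. All entries of such an action outside $V_{q+1}$ cost at least $\delta-(q-1)\gamma$. So the path climbs one level per step, and then stays in the last two levels. The argument for $B=0$, applied to that last block, shows that the path stops within $\log n$ further steps w.h.p.

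Each winner in Appendix A is uniformly distributed on $[n]$. The probability that any of them lies in the last $2n^{\eta/3}$ levels is $O(kn^{\eta/3}/Q)=o(1)$. Hence $L\ge n^{\eta/3}$ w.h.p. In both cases, $L<n^\eta$ w.h.p.

**Step 3: cleanliness.** When the line of $p_q$ is revealed, a new entry falls in $[e_q-\Delta_0,e_q]$ with probability at most $n\Delta_0$. So w.h.p. consecutive costs on the path differ by at least $\Delta_0$.

Now condition on the whole path and its costs, with $L<n^\eta$ and $e_1\le\theta$. This only imposes separate lower bounds, each at most $\theta$, on the other entries. Those entries remain independent, with densities at most $2$. Thus (C1) fails with probability $O(Ln\Delta_0)+o(1)=o(1)$.

A violation of (C2) is a four-cycle that meets the path, with three entries at most $\theta$ and one below $\kappa$. Suppose that $g\le3$ of its actions lie off the path. There are $O(n^{\eta(4-g)}n^g)$ such cycles. At least $g+1$ of their four entries are not path entries, so each cycle is a violation with probability $O(\theta^g\kappa)$. The total is
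$$\sum_{g=0}^3O\big(n^{\eta(4-g)+3\eta g-11\eta}\big)=O(n^{-\eta}).$$

**Step 4: restoring the deleted lines.** With high probability, the path and its neighbors in $D^\circ$ comprise at most $n^{5\eta}$ actions. The law of this set is invariant under permutations within a level that fix $p_0$. For $B=0$, we regard each player's actions as a single level. Every level has more than $n^{1-\eta}$ actions, so the set meets $Z$ with probability $O(n^{10\eta-1})+o(1)=o(1)$.

If it avoids $Z$, no deleted action is a neighbor of an action on the path, or a neighbor of such a neighbor. Since $\Delta_0+2n^{-1+\eta}<\theta$, restoring the deleted lines changes neither the path nor conditions (C1) and (C2). ∎
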